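\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\ER}{{\rm ER}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Column normalization allows optimal sparse recovery\\ only for subgaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson constructed random variables, depending on the dimension, whose column-normalized measurement matrices have poor sparse recovery properties. We show that every fixed law that is not subgaussian is such an example: the column-normalized $m\times d$ matrix generated by a mean-zero, variance $1$ random variable $x$ has the exact reconstruction property of order $2$ with $m=O(\log d)$ if and only if $x$ is subgaussian.

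For tails of Weibull type we find the exact phase transition. In particular, for Laplace entries, $\sim s\log(ed/s)$ rows are known to suffice before normalization. After normalization, and for $2\leq s=o(\log d)$, exact reconstruction of order $s$ sets in at $m=\sqrt{s}\log^{3/2}d$ if $s$ is even, and at $m=(s^2-1)^{1/4}\log^{3/2}d$ if $s$ is odd.
\end{abstract}

\section{Introduction}
In \emph{sparse recovery} one tries to identify a vector $v\in\R^d$ with few nonzero coordinates from the data $\Gamma v$, where $\Gamma$ is an $m\times d$ matrix and $m$ is much smaller than $d$. The standard procedure is \emph{basis pursuit},
\begin{equation}\label{eq:BP}
\min\|t\|_1 \quad\text{subject to}\quad \Gamma t=\Gamma v;
\end{equation}
see \cite{FR} for background. We write $\|t\|_p=(\sum_j|t_j|^p)^{1/p}$ for every $p>0$.

\begin{Definition}
A matrix has the exact reconstruction property of order $s$, or $\ER(s)$, if each $v$ with at most $s$ nonzero coordinates is the only solution of \eqref{eq:BP}.
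\end{Definition}

For $s\geq2$, no matrix has $\ER(s)$ with fewer than $cs\log(ed/s)$ rows \cite[Chapter 10]{FR}, and gaussian matrices attain this order, which we call \emph{optimal}. It is common, in theory and in practice, to rescale the columns of $\Gamma$ to unit length. We study the effect of that step on the number of rows one needs.

\begin{Definition}
The matrix $\Gamma=(x_{ij})$ is generated by a random variable $x$ if its entries are independent copies of $x$. Its columns are $A_j=\Gamma e_j$, and $w_j=\|A_j\|_2$. The column-normalized matrix $\tilde\Gamma$ has columns $A_j/w_j$; a zero column is left unchanged.
\end{Definition}

Lecu\'e and Mendelson \cite{LM} deduced exact reconstruction from two estimates: a lower bound for $\Gamma$ on sparse vectors, and an upper bound on $\max_jw_j$. Only the second one needs moment assumptions, and Lecu\'e asked whether normalization makes it possible to do with four moments. Mendelson showed that it does not. In the following statement, $X\in\R^d$ is a vector whose coordinates are independent copies of $x$.

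\begin{Theorem}[\cite{Men}]\label{thm:Men}
\mbox{}
\begin{description}
\item{$(1)$} For $2\leq p\leq\log d$ there is a symmetric, variance $1$ random variable $x$ such that $\|\inr{X,t}\|_{L_q}\leq c_1\sqrt q\|t\|_2$ for all $t$ and $2\leq q\leq p$, while for $m\leq c_2\sqrt p\,d^{1/p}$ the matrix $\tilde\Gamma$ fails $\ER(2)$ with probability at least $1-2e^{-c_3m}$.
\item{$(2)$} If $x$ is mean-zero, has variance $1$ and is subgaussian, and $m\geq Cs\log(ed/s)$, then $\tilde\Gamma$ has $\ER(s)$ with probability at least $1-d^{-c}-2e^{-cm}$. Here $c$ and $C$ depend only on the subgaussian constant.
\end{description}
\end{Theorem}

The variable in $(1)$ depends on $d$, and is of the type used in \cite{LM} to make the unnormalized matrix fail. So it shows that normalization need not repair a bad matrix. But many matrices that are not covered by $(2)$ need no repair. For example, if $x$ has the Laplace (symmetric exponential) law, then $\Gamma$ has $\ER(s)$ with the optimal number of rows \cite{Kol,Fou,DLR}. Later work on normalized matrices gives positive results: Plan and Vershynin \cite{PV} showed that normalization improves the dependence of embedding bounds on the subgaussian constant, and Diao, Hu, Ulyanov and Wang \cite{DHUW} obtained embedding bounds for normalized matrices with tails of exponential type.

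\begin{Question}\label{qu}
For which fixed random variables $x$ does $\tilde\Gamma$ have the exact reconstruction property with the optimal number of rows? How many rows does it need otherwise?
\end{Question}

From here on $x$ is mean-zero, has variance $1$, and \emph{does not depend on $d$}. The parameters $m$ and $s$ are functions of $d$. An event holds \emph{with high probability} if its probability tends to $1$ as $d\to\infty$. In the theorems below $d$ may run along any subsequence.

Our first result is a lower bound that uses a single value of the tail of $x$.

\begin{Theorem}\label{thm:lower}
Fix $\eps,\delta\in(0,1)$, and let $R=R(d)$ satisfy
$$
\PP(|x|\geq R)\geq d^{-1+\delta},\qquad R/\sqrt{\log d}\to\infty,\qquad R=d^{o(1)}.
$$
If $m\leq(2-\eps)R\sqrt{\log d}$, then with high probability $\tilde\Gamma$ fails $\ER(2)$.
\end{Theorem}

The argument in \cite{Men} turns entries of size $R$ into failure for $m\leq cR$. The additional factor $\sqrt{\log d}$ is what is needed to reach the subgaussian boundary, and it settles the first part of Question \ref{qu}.

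\begin{Corollary}\label{cor:char}
The following are equivalent.
\begin{description}
\item{(a)} $x$ is subgaussian.
\item{(b)} There is a constant $C$ such that $\tilde\Gamma$ has $\ER(s)$ with high probability whenever $m\geq Cs\log(ed/s)$.
\item{(c)} There are $c>0$ and $m=O(\log d)$ such that, for all large $d$, $\tilde\Gamma$ has $\ER(2)$ with probability at least $c$.
\end{description}
\end{Corollary}

Thus part $(2)$ of Theorem \ref{thm:Men} cannot be extended to a single additional law.

\vskip0.3cm
We answer the second part of Question \ref{qu}, including the leading constant, for symmetric variables that satisfy
\begin{equation}\label{eq:weibull}
-\log\PP(|x|>t)=(1+o(1))(t/b)^\alpha \quad\text{as } t\to\infty,
\end{equation}
where $b>0$ and $0<\alpha<2$. Examples are the Laplace and logistic laws, symmetric Weibull laws of shape less than $2$, and products of two or more independent gaussians. The answer involves the largest possible deficit in a triangle inequality,
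\begin{equation}\label{eq:kappa}
\kappa_\alpha(s)=\sup\Big\{\Big(\sum_{j=1}^s|\theta_j|\,\|u_j\|_2\Big)^2-\Big\|\sum_{j=1}^s\theta_ju_j\Big\|_2^2\Big\},
\end{equation}
where the supremum is over $r\geq1$, $\theta\in S^{s-1}$ and $u_1,\dots,u_s\in\R^r$ with $\|u_j\|_\alpha\leq1$. We check in Appendix \ref{app:kappa} that $\sqrt{s^2-1}\leq\kappa_\alpha(s)\leq s$, where the lower bound is reached with $r=1$, and that
\begin{equation}\label{eq:kappa-value}
\kappa_\alpha(s)=\begin{cases} s&\text{if $s$ is even},\\ \sqrt{s^2-1}&\text{if $s$ is odd and $\alpha\leq1$}.\end{cases}
\end{equation}

\begin{Theorem}\label{thm:main}
Let $x$ be symmetric and satisfy \eqref{eq:weibull}, let $2\leq s=o(\log^{2/\alpha-1}d)$, and set
$$
m_*=b\sqrt{2\kappa_\alpha(s)}\,(\log d)^{\frac1\alpha+\frac12}.
$$
For every fixed $\eps\in(0,1)$:
\begin{description}
\item{$(1)$} if $m\leq(1-\eps)m_*$, then with high probability $\tilde\Gamma$ fails $\ER(s)$;
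\item{$(2)$} if $(1+\eps)m_*\leq m\leq d$, then with high probability $\tilde\Gamma$ has $\ER(s)$;
\item{$(3)$} if $\eps m_*\leq m\leq d$, then with high probability the unnormalized matrix $\Gamma$ has $\ER(s)$.
\end{description}
\end{Theorem}

So normalization multiplies the required number of measurements by an unbounded factor. For the Laplace law, $\alpha=1$ and $b=1/\sqrt2$, which gives the thresholds stated in the abstract. The case $s=2$ shows that the constant $2$ in Theorem \ref{thm:lower} is best possible.

\begin{Remark}\label{rem:large-s}
Theorem \ref{thm:main} covers the whole range of $s$ in which the loss is unbounded. If $s\geq c\log^{2/\alpha-1}d$, then $\tilde\Gamma$ has $\ER(s)$ with the optimal number of rows; see Appendix \ref{app:large-s}.
\end{Remark}

Part $(2)$ comes from an inequality that needs only a finite variance. Let $h_S$ denote the restriction of $h$ to a set $S$. If $\Gamma h=0$, the triangle inequality gives $\sum_{k\notin S}w_k|h_k|\geq\|\Gamma h_S\|_2$. For a random matrix one can add a term to this estimate.

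\begin{Theorem}\label{thm:triangle}
Fix $\eps\in(0,1)$, and let $s\log d=o(m)$ and $m\leq d$. With high probability, for every $h\in\ker\Gamma$ and every $S$ with $|S|\leq s$,
$$
\Big(\sum_{k\notin S}w_k|h_k|\Big)^2\geq\|\Gamma h_S\|_2^2+(1-\eps)\frac{m^2}{2\log d}\|h_S\|_2^2 .
$$
\end{Theorem}

In particular, in this range $\tilde\Gamma$ has $\ER(s)$ once $m\geq(1+\eps)\sqrt{2s\log d}\,\max_jw_j$. In Theorem \ref{thm:main} one has $\max_jw_j=(1+o(1))b\log^{1/\alpha}d$ near the threshold, so for even $s$ this condition is asymptotically exact. The largest column norm, which normalization was meant to remove from the problem, is what determines the threshold of the normalized matrix.

\vskip0.3cm
Our lower bounds start from Mendelson's idea \cite{Men}: subtract two columns that have a large entry in the same row, and represent the difference by ordinary columns. He does so with $2m$ columns and a result from \cite{LPRT}. We use $d^{1-o(1)}$ columns, and let them carry a part of the large entries when these do not cancel; this is the source of the constant for odd $s$. To place a point in a random convex hull we bound its half-space depth by a change of measure, a method due to Dyer, F\"uredi and McDiarmid \cite{DFM}; see \cite{HLO} for the general relation between depth and convex hulls. The proof of Theorem \ref{thm:triangle} uses a truncation in the spirit of Shao's self-normalized deviation estimates \cite{Shao}.

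\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Two facts will be used throughout. The first is the null space property \cite[Theorem 4.5]{FR}, written in terms of $\Gamma$. The matrix $\tilde\Gamma$ has $\ER(s)$ if and only if all the $w_j$ are positive and
\begin{equation}\label{eq:NSP}
\sum_{j\in S}w_j|h_j|<\sum_{k\notin S}w_k|h_k|\qquad\text{for all } h\in\ker\Gamma\setminus\{0\}\text{ and }|S|\leq s.
\end{equation}
For the second, let $\omega(K)$ be the supremum of $\E W^2\one_{\{|W|>K\}}$ over all finite sums $W=\sum_j\theta_jx_j$, where $\|\theta\|_2=1$ and the $x_j$ are independent copies of $x$. Then
\begin{equation}\label{eq:UI}
\omega(K)\to0\quad\text{as }K\to\infty.
\end{equation}
Indeed, write $x=x'+x''$, with $x'$ bounded and centred and $\|x''\|_{L_2}\leq\beta$, and split $W=W'+W''$ accordingly. Since $\|W'\|_{L_4}\leq C(\beta)$ and $\PP(|W|>K)\leq K^{-2}$, we get $\omega(K)\leq2C(\beta)^2/K+2\beta^2$.

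Everywhere below $\gamma\in(0,1/15]$ is a small constant. The main lemma identifies points that lie in the convex hull of random vectors of typical length.

\begin{Lemma}\label{lemma:hull}
There is $\eta=\eta(\gamma,x)>0$ with the following property. Let $M\to\infty$, $M=d^{o(1)}$, $n\leq M$ and $N\geq d^{1-\gamma}$. Let $Y_1,\dots,Y_N\in\R^n$ be independent vectors whose coordinates are independent copies of $x$. If $z\in\R^n$ satisfies
\begin{equation}\label{eq:z}
\|z\|_\infty\leq\eta\qquad\text{and}\qquad\|z\|_2^2\leq2(1-3\gamma)\log d,
\end{equation}
then with probability $1-o(1)$, uniformly in $n$, $N$ and $z$,
$$
z\in{\rm conv}\{Y_k:\ \|Y_k\|_2^2\leq(1+\gamma)M\}.
$$
\end{Lemma}

Before proving it, we deduce a criterion for failure that involves only the first few rows of $\Gamma$. Fix an integer $r\geq1$ and write $A_j=(U_j,Y_j)$, with $U_j\in\R^r$ and $Y_j\in\R^{m-r}$.

\begin{Corollary}\label{cor:fail}
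Fix $\delta>0$. Let $M/\log d\to\infty$, $M=d^{o(1)}$ and $r\leq m\leq M$, and put
$$
\rho=\Big(\frac{(1+5\gamma)M}{2\log d}\Big)^{1/2}.
$$
Condition on $U_1,\dots,U_d$. Suppose that they determine at least $d^\delta$ disjoint sets $S_\ell$ of cardinality $s$, unit vectors $\theta^\ell$ supported on $S_\ell$, a number $H\geq0$, and sets $J_\sigma$, $\sigma\in\{-1,1\}^r$, of cardinality at least $d^{1-\gamma}$ and disjoint from every $S_\ell$. Assume that for all $\ell$, $\sigma$ and $k\in J_\sigma$:
\begin{description}
\item{(i)} $\sigma_i\big(\rho U_k-\sum_j\theta^\ell_jU_j\big)_i\geq0$ for $1\leq i\leq r$, and $\rho\|U_k\|_2\leq H$;
\item{(ii)} $\big(\sum_j|\theta^\ell_j|\,\|U_j\|_2\big)^2\geq H^2+(1+7\gamma)M^2/(2\log d)$.
\end{description}
Then $\tilde\Gamma$ fails $\ER(s)$ with conditional probability $1-o(1)$, uniformly in these data.
\end{Corollary}

\proof The vectors $W^\ell=\sum_j\theta_j^\ell Y_j$ are independent, and each has iid coordinates of variance $1$. Since $\rho\to\infty$, \eqref{eq:UI} shows that a given coordinate exceeds $\eta\rho$ in absolute value with probability $o(\rho^{-2})$. As $m/\rho^2\leq2\log d$,
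$$
\PP(\|W^\ell\|_\infty\leq\eta\rho)\geq d^{-o(1)}.
$$
Conditioning on this event does not increase the second moments of the coordinates. By Markov's inequality, the conditional probability that $\|W^\ell\|_2^2\leq(1+\gamma)M$ is at least $\gamma/(1+\gamma)$. There are at least $d^\delta$ trials, so with high probability both bounds hold for some $\ell$. Take the first such $\ell$, and set
$$
\theta=\theta^\ell,\qquad z=W^\ell/\rho,\qquad p=\rho^{-1}\sum_j\theta_jU_j .
$$
Then $\Gamma\theta=\rho\,(p,z)$, and $z$ satisfies \eqref{eq:z} because $(1+\gamma)/(1+5\gamma)\leq1-3\gamma$.

The vectors $(Y_k)_{k\in J_\sigma}$ are independent of $z$. Apply Lemma \ref{lemma:hull} to each of the $2^r$ sets $J_\sigma$. With high probability, for every $\sigma$ there is a convex combination of the columns $A_k$ with $k\in J_\sigma$ and $\|Y_k\|_2^2\leq(1+\gamma)M$ that has the form $(p_\sigma,z)$. By (i), $p_\sigma-p$ lies in the closed orthant with signs $\sigma$. Every linear functional is therefore nonnegative on one of the vectors $p_\sigma-p$, and so $p\in{\rm conv}\{p_\sigma\}$.

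It follows that $\Gamma\theta=\rho\sum_k\lambda_kA_k$ for a probability vector $\lambda$ that vanishes on $S_\ell$. Whenever $\lambda_k>0$,
$$
\rho^2w_k^2\leq H^2+(1+\gamma)\rho^2M\leq H^2+(1+7\gamma)\frac{M^2}{2\log d}\leq\Big(\sum_jw_j|\theta_j|\Big)^2.
$$
Hence $h=\theta-\rho\lambda$ and $S=S_\ell$ violate \eqref{eq:NSP}.
\endproof

The proof of Lemma \ref{lemma:hull} uses the $\eps$-net theorem \cite{HW,BEHW}. If a class of sets has VC dimension at most $V$ and $N\geq Cq^{-1}(V\log(2/q)+t)$, then with probability at least $1-e^{-t}$ an iid sample of size $N$ meets every set in the class whose probability is at least $q$.

\vskip0.3cm
\noindent{\bf Proof of Lemma \ref{lemma:hull}.} By centring and rescaling a truncation of $x$ at a high level, we find a bounded function $\phi$ with
$$
\E\phi(x)=0,\qquad\E x\phi(x)=1,\qquad\E\phi(x)^2\leq1+\gamma/2 .
$$
Set $\eta=\gamma/(2\|\phi\|_\infty)$. Let $\mu$ be the law of $Y_1$, and let $\nu$ be the probability measure with density
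$$
F(y)=\prod_{i=1}^n(1+z_i\phi(y_i))
$$
with respect to $\mu$. Under $\nu$ the coordinates $y_i$ are independent and $\E_\nu y_i=z_i$. The density of $y_i$ with respect to the law of $x$ lies between $1-\gamma/2$ and $1+\gamma/2$. We establish three properties of $\nu$.

First, every closed half-space that contains $z$ has $\nu$-measure at least $c_1=c_1(x)>0$. To see this, let $\|a\|_2=1$ and $W=\inr{a,y-z}$, so that $\E_\nu W=0$ and $\E_\nu W^2\leq2$. Since $|z_i|\leq\E|x-z_i|$, we have $\E_\nu|y_i-z_i|\geq\frac12\E|x-z_i|\geq\frac14\E|x|$. Let $\eps_i$ be independent random signs. By symmetrization, Jensen's inequality and Khintchine's inequality,
$$
\E_\nu|W|\geq\frac12\E\Big|\sum_i\eps_ia_i\,\E_\nu|y_i-z_i|\Big|\geq c\,\E|x|.
$$
On the other hand, $\E_\nu|W|=2\E_\nu W_+\leq2\sqrt2\,\nu(W>0)^{1/2}$, and the claim follows.

Second, $\nu(F\leq d^{1-3\gamma/2})\to1$. Indeed, $(1+u)\log(1+u)\leq u+\frac12u^2(1+|u|)$ for $|u|\leq1/2$, and therefore
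$$
\E_\nu\log F\leq\frac12(1+\gamma/2)^2\|z\|_2^2\leq(1-7\gamma/4)\log d .
$$
The variance of $\log F$ under $\nu$ is at most $C\|z\|_2^2=O(\log d)$, so Chebyshev's inequality applies.

Third, the ball $G=\{y:\|y\|_2^2\leq(1+\gamma)M\}$ satisfies $\nu(G)\to1$. Here $\E_\nu\|y\|_2^2\leq(1+\gamma/2)M$, and truncating the coordinates at level $K$ gives
$$
\E_\nu\big|\|y\|_2^2-\E_\nu\|y\|_2^2\big|\leq K^2\sqrt M+4M\omega(K).
$$
This is $o(M)$ for $K=M^{1/8}$.

All three estimates are uniform in $n$ and $z$. Thus, for large $d$, every closed half-space $\Pi$ that contains $z$ satisfies
$$
\mu(\Pi\cap G)\geq d^{-1+3\gamma/2}\,\nu\big(\Pi\cap G\cap\{F\leq d^{1-3\gamma/2}\}\big)\geq\frac{c_1}2d^{-1+3\gamma/2}=:q.
$$
The sets $\Pi\cap G$ form a class of VC dimension at most $n+1=d^{o(1)}$, while $Nq\geq\frac{c_1}2d^{\gamma/2}$. By the $\eps$-net theorem, with high probability each of them contains some $Y_k$. On that event $z$ cannot be strictly separated from $\{Y_k:Y_k\in G\}$.
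\endproof

To complete the proof of Theorem \ref{thm:lower}, apply Corollary \ref{cor:fail} with $r=1$, $s=2$ and $M=(2-\eps)R\sqrt{\log d}$. With high probability at least $d^\delta/2$ indices satisfy $|U_j|\geq R$, and we form at least $d^{\delta/2}$ disjoint pairs from them. For a pair $\{j,j'\}$, let $\theta$ be the unit vector in the direction of $U_{j'}e_j-U_je_{j'}$. Then
$$
\theta_jU_j+\theta_{j'}U_{j'}=0,\qquad|\theta_jU_j|+|\theta_{j'}U_{j'}|=\frac{2}{(U_j^{-2}+U_{j'}^{-2})^{1/2}}\geq\sqrt2R.
$$
Since $x$ is centred, there is a constant $C_0$ for which both sets $J_\pm=\{k:0\leq\pm U_k\leq C_0\}$ have at least $cd$ elements with high probability. They are disjoint from the pairs because $R\to\infty$. Condition (i) holds with $H=C_0\rho$, and $H^2=o(R^2)$. Condition (ii) follows from
$$
2R^2\geq o(R^2)+\tfrac12(1+7\gamma)(2-\eps)^2R^2,
$$
which is true when $\gamma$ is small and $d$ is large.
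\endproof

\noindent{\bf Proof of Corollary \ref{cor:char}.} Part $(2)$ of Theorem \ref{thm:Men} shows that (a) implies (b), and (b) clearly implies (c). Suppose that $x$ is not subgaussian. Then there are $R_n\to\infty$ for which $L_n=-\log\PP(|x|\geq R_n)=o(R_n^2)$. Put $d_n=\lceil\exp(2L_n+R_n)\rceil$. We have
$$
\PP(|x|\geq R_n)\geq d_n^{-1/2},\qquad\log d_n=o(R_n^2),\qquad R_n\leq\log d_n .
$$
By Theorem \ref{thm:lower}, along the sequence $(d_n)$ the matrix $\tilde\Gamma$ fails $\ER(2)$ with high probability whenever $m\leq R_n\sqrt{\log d_n}$. This range eventually contains any $m=O(\log d_n)$, so (c) is false.
\endproof

\section{Proof of Theorem \ref{thm:triangle}}\label{sec:triangle}
Choose $K\geq1$ with $\omega(K)\leq\gamma$, and set
$$
\zeta=\frac{\gamma}{2K},\qquad\tau=\zeta\sqrt{\frac m{\log d}},\qquad D=\sqrt{2m\log d}.
$$
Note that $\tau\to\infty$. Split each column as $A_k=B_k+V_k$, where $V_k$ retains the entries of absolute value larger than $\tau$ and $B_k$ retains the others.

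\begin{Lemma}\label{lemma:columns}
If $\log d=o(m)$, then with high probability, for every $1\leq k\leq d$,
$$
|{\rm supp}\,V_k|\leq\zeta^2\log d,\qquad\|B_k\|_2^2\leq2m,\qquad\sum_{i=1}^m\min\{x_{ik}^2,K^2\}\geq(1-2\gamma)m.
$$
\end{Lemma}

\proof It suffices to show that each inequality fails with probability $o(1/d)$. The variable $|{\rm supp}\,V_k|$ is binomial with mean $a\leq m\omega(\tau)/\tau^2=o(\log d)$. It exceeds $t=\zeta^2\log d$ with probability at most $(ea/t)^t=o(1/d)$. The summands of $\|B_k\|_2^2$ lie in $[0,\tau^2]$ and have mean at most $1$, so Bernstein's inequality bounds the second probability by $\exp(-3m/(8\tau^2))\leq d^{-2}$. In the last sum the summands have mean at least $1-\gamma$, and Hoeffding's inequality gives the bound $\exp(-2\gamma^2m/K^4)$.
\endproof

For a set $S$ of columns let $I(S)=\bigcup_{j\in S}{\rm supp}\,V_j$, and let $P_S$ be the projection of $\R^m$ that sets the coordinates in $I(S)$ to zero. The main step is an estimate that uses only the rows outside $I(S)$.

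\begin{Lemma}\label{lemma:kernel}
If $s\log d=o(m)$ and $m\leq d$, then with high probability, for every $h\in\ker\Gamma$ and $|S|\leq s$,
$$
(1-3\gamma)m\|h_S\|_2\leq\sum_{k\notin S}|h_k|\big((1+3\gamma)D+K\|P_SV_k\|_1\big).
$$
\end{Lemma}

\proof Let $L=\lceil e^{6/\gamma}\rceil$. For each set $T$ of columns with $1\leq|T|\leq2Ls$, fix a $d^{-2}$-net $\mathcal N_T$ of the unit sphere of $\R^T$, of cardinality at most $(3d^2)^{|T|}$. There are at most $d^{4n}$ pairs $(T,\theta)$ with $|T|=n$ and $\theta\in\mathcal N_T$. To each pair we attach the vector $y\in\R^m$ given by
$$
y_i=\begin{cases}(\Gamma\theta)_i&\text{if }|(\Gamma\theta)_i|\leq K\text{ and }i\notin I(T),\\0&\text{otherwise.}\end{cases}
$$
It depends only on the columns in $T$. Its coordinates are iid and bounded by $K$, and
$$
1\geq\E y_i^2\geq1-\gamma-K^2|T|/\tau^2=1-\gamma-o(1).
$$
The total number of pairs is $e^{o(m)}$. By Hoeffding's inequality, with high probability all of them satisfy
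\begin{equation}\label{eq:y}
(1-2\gamma)m\leq\inr{y,\Gamma\theta}=\|y\|_2^2\leq(1+\gamma)m.
\end{equation}

Fix a pair and condition on the columns in $T$, assuming \eqref{eq:y} for this pair. The variables $Z_k=\inr{y,B_k}$, $k\notin T$, are independent. Let $\lambda=D/m$ and $\xi=x\one_{\{|x|\leq\tau\}}$. Then
$$
\lambda D=2\log d,\qquad|\lambda y_i\xi|\leq\sqrt2K\zeta\leq\gamma,\qquad|\E\xi|\leq\omega(\tau)/\tau.
$$
Since $e^u\leq1+u+(1+\gamma)u^2/2$ for $|u|\leq\gamma$, for large $d$ we obtain
$$
\log\E e^{\pm\lambda Z_k}\leq\frac{\lambda Km\,\omega(\tau)}\tau+\frac{1+\gamma}2\lambda^2\|y\|_2^2\leq\big(o(1)+(1+\gamma)^2\big)\log d\leq(1+4\gamma)\log d.
$$
Consequently the excess $E_k=(|Z_k|-(1+2\gamma)D)_+$ satisfies
$$
\E e^{\lambda E_k}\leq1+2d^{1+4\gamma}d^{-2-4\gamma}=1+2/d.
$$
By independence and Markov's inequality, the bound
\begin{equation}\label{eq:excess}
\sum_{k\notin T}E_k\leq3|T|D
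\end{equation}
fails with conditional probability at most $e^2d^{-6|T|}$. Summing over the pairs, with high probability both \eqref{eq:y} and \eqref{eq:excess} hold for all of them. Also, with high probability the operator norm of $\Gamma$ is at most $d^{3/2}$, because $\E\sum_{i,j}x_{ij}^2\leq d^2$. We work on the intersection of these events.

Let $h\in\ker\Gamma$ and $|S|\leq s$; we may assume that $h_S\neq0$. Let $g_1\geq g_2\geq\cdots$ be the nonincreasing rearrangement of $(|h_k|)_{k\notin S}$, and note that $2Ls\leq d$ for large $d$. Since $\sum_{n=s}^{Ls}1/n\geq\log L\geq6/\gamma$, there is $n\in[s,Ls]$ with
$$
6ng_n\leq\gamma\|h_{S^c}\|_1 .
$$
Let $T$ consist of $S$ and the indices of $g_1,\dots,g_n$, so that $|T|\leq2n$. Choose $\theta\in\mathcal N_T$ within distance $d^{-2}$ of $h_T/\|h_T\|_2$, and let $y$ be the attached vector. By \eqref{eq:y},
$$
\inr{y,\Gamma h_T}\geq\|h_T\|_2\big(\|y\|_2^2-d^{-1/2}\|y\|_2\big)\geq(1-3\gamma)m\|h_S\|_2 .
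$$
On the other hand, $\Gamma h_T=-\sum_{k\notin T}h_k(B_k+V_k)$, the vector $y$ vanishes on $I(S)$, and $|h_k|\leq g_n$ outside $T$. By \eqref{eq:excess},
$$
\inr{y,\Gamma h_T}\leq\sum_{k\notin T}|h_k|\big((1+2\gamma)D+K\|P_SV_k\|_1\big)+6ng_nD .
$$
The last term is at most $\gamma D\|h_{S^c}\|_1$, and the lemma follows.
\endproof

To complete the proof of Theorem \ref{thm:triangle}, assume the conclusions of both lemmas. We have $|I(S)|\leq s\zeta^2\log d=o(m)$, so for every $k$,
$$
\|P_SA_k\|_2^2\geq(1-2\gamma)m-K^2|I(S)|\geq(1-3\gamma)m .
$$
By the Cauchy--Schwarz inequality on the support of $V_k$,
\begin{equation}\label{eq:V1}
K\|P_SV_k\|_1\leq\frac\gamma2\sqrt{\log d}\,\|P_SV_k\|_2\leq\frac\gamma2\sqrt{\log d}\,\|P_SA_k\|_2 .
\end{equation}
Inserting these two estimates in Lemma \ref{lemma:kernel} gives, for an absolute constant $C$,
\begin{equation}\label{eq:outside}
\sum_{k\notin S}|h_k|\,\|P_SA_k\|_2\geq(1-C\gamma)\frac m{\sqrt{2\log d}}\|h_S\|_2 .
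\end{equation}

Now consider the remaining rows, and let $P_S^\perp={\rm Id}-P_S$. If $j\in S$ then $P_SA_j=P_SB_j$, and hence $\|P_S\Gamma h_S\|_2^2\leq2sm\|h_S\|_2^2$. As $\Gamma h=0$,
\begin{equation}\label{eq:inside}
\Big(\sum_{k\notin S}|h_k|\,\|P_S^\perp A_k\|_2\Big)^2\geq\|P_S^\perp\Gamma h_S\|_2^2\geq\|\Gamma h_S\|_2^2-2sm\|h_S\|_2^2 .
\end{equation}
Finally, $w_k$ is the length of the planar vector $(\|P_SA_k\|_2,\|P_S^\perp A_k\|_2)$. By the triangle inequality in $\R^2$,
$$
\Big(\sum_{k\notin S}w_k|h_k|\Big)^2\geq\Big(\sum_{k\notin S}|h_k|\,\|P_SA_k\|_2\Big)^2+\Big(\sum_{k\notin S}|h_k|\,\|P_S^\perp A_k\|_2\Big)^2 .
$$
Since $sm=o(m^2/\log d)$, the theorem follows from \eqref{eq:outside} and \eqref{eq:inside} when $\gamma$ is small enough.
\endproof

\section{Proof of Theorem \ref{thm:main}}
Write $\kappa=\kappa_\alpha(s)$ and $Q=b\log^{1/\alpha}d$, so that $m_*=Q\sqrt{2\kappa\log d}$. We have $s/2\leq\kappa\leq s$, and the assumption on $s$ says that $s\log d=o(Q^2)$. Therefore
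\begin{equation}\label{eq:scales}
s\log d=o(m_*)\qquad\text{and}\qquad m_*=o(Q^2).
\end{equation}

\noindent{\bf Proof of $(1)$.} We begin with a consequence of \eqref{eq:weibull}. For fixed $\beta>0$, uniformly in $|u|\leq2$ and as $t\to\infty$,
\begin{equation}\label{eq:local}
\PP(|x-tu|\leq\beta t)\geq\exp\big(-(|u|^\alpha+o(1))(t/b)^\alpha\big).
\end{equation}
Indeed, if $|u|\leq\beta/2$ the left-hand side tends to $1$. Otherwise, by symmetry, it is at least half of $\PP(|x|>t|u|)-\PP(|x|>t(|u|+\beta))$, and the second term is negligible compared with the first.

Choose $\theta\in S^{s-1}$ and $u_1,\dots,u_s\in\R^r$ with $\|u_j\|_\alpha\leq1$, such that
$$
a=\sum_j|\theta_j|\,\|u_j\|_2\qquad\text{and}\qquad v=\sum_j\theta_ju_j
$$
satisfy $a^2-\|v\|_2^2\geq(1-\eps)\kappa$. Note that $\|v\|_2\leq a\leq\sqrt s$. We may take $r$ to depend only on $\eps$ and $\alpha$, because $r=1$ gives at least $\sqrt{s^2-1}$, which is enough for all but finitely many $s$. A matrix with fewer than $r$ rows cannot have $\ER(2)$ when $d$ is large \cite[Theorem 10.11]{FR}, so we assume that $m\geq r$.

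We apply Corollary \ref{cor:fail} with $M=(1-\eps)m_*$, and with $\gamma$ small in terms of $\eps$ and $r$. Using \eqref{eq:local} in each coordinate, with $t=(1-\gamma)Q$ and $\beta=\gamma/\sqrt r$, we find $\delta>0$ such that for large $d$ and all $j\leq s$,
$$
\PP(\|U_k-Qu_j\|_2\leq2\gamma Q)\geq d^{-(1-\gamma)^\alpha-o(1)}\geq d^{-1+2\delta}.
$$
Take $s$ disjoint blocks of $\lfloor d/(2s)\rfloor$ columns from the first half of the matrix. Since $s=d^{o(1)}$, Chernoff's inequality shows that with high probability, for every $j$, the $j$-th block contains at least $d^\delta$ indices $k$ with $\|U_k-Qu_j\|_2\leq2\gamma Q$. Form each $S_\ell$ by taking one such index from every block, and let $\theta^\ell$ be the corresponding copy of $\theta$. Then
\begin{equation}\label{eq:heads}
\sum_j|\theta_j^\ell|\,\|U_j\|_2\geq Q(a-2\gamma\sqrt s),\qquad\Big\|\sum_j\theta_j^\ell U_j-Qv\Big\|_2\leq2\gamma Q\sqrt s .
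\end{equation}

Let $J_\sigma$ be the set of indices $k$ in the second half of the matrix for which
$$
2\gamma Q\sqrt s\leq\sigma_i(\rho U_k-Qv)_i\leq4\gamma Q\sqrt s\qquad\text{for }1\leq i\leq r .
$$
In each coordinate this is an event of the form \eqref{eq:local}, with $t=Q\sqrt s/\rho$, $u=v_i/\sqrt s+3\gamma\sigma_i$ and $\beta=\gamma$. Here $t$ is of the order of $\sqrt{m_*}$, so $t\to\infty$, and $t=o(Q)$ by \eqref{eq:scales}. Each index therefore belongs to $J_\sigma$ with probability $d^{-o(1)}$, and with high probability $|J_\sigma|\geq d^{1-\gamma}$ for all $\sigma$.

By \eqref{eq:heads}, condition (i) holds with $H=Q(\|v\|_2+4\gamma\sqrt{rs})$. For small $\gamma$ we have $a\geq2\gamma\sqrt s$ and
$$
(a-2\gamma\sqrt s)^2-(\|v\|_2+4\gamma\sqrt{rs})^2\geq(1-\eps)\kappa-14\gamma rs\geq(1+7\gamma)(1-\eps)^2\kappa .
$$
Since $M^2/(2\log d)=(1-\eps)^2\kappa Q^2$, condition (ii) holds as well.
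\endproof

For the other two parts we use the notation of Section \ref{sec:triangle}. Its results apply, because $s\log d=o(m)$ by \eqref{eq:scales}. We need one more estimate: if $\log d=o(m)$, then with high probability
\begin{equation}\label{eq:alpha}
\|V_k\|_2\leq\|V_k\|_\alpha\leq(1+\gamma)Q\qquad\text{for every }k.
\end{equation}
To prove it, choose $\beta<1$ with $\beta(1+\gamma)^\alpha>1$. By \eqref{eq:weibull}, $\E x^2\exp(\beta|x/b|^\alpha)<\infty$, and so
$$
\E\exp\big(\beta|x/b|^\alpha\one_{\{|x|>\tau\}}\big)\leq1+o(\tau^{-2}).
$$
As $m/\tau^2=\zeta^{-2}\log d$, Markov's inequality gives
$$
\PP(\|V_k\|_\alpha>(1+\gamma)Q)\leq d^{\,o(1)-\beta(1+\gamma)^\alpha}=o(1/d).
$$

\noindent{\bf Proof of $(2)$.} Set $\Lambda=m/\sqrt{2\log d}$, so that $\Lambda^2\geq(1+\eps)^2\kappa Q^2$. Assume \eqref{eq:alpha} and the conclusion of Lemma \ref{lemma:columns}; in particular, no column vanishes. We verify \eqref{eq:NSP}. It is trivial if $h_S=0$, so let $\|h_S\|_2=1$, and put
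$$
a=\sum_{j\in S}|h_j|\,\|V_j\|_2,\qquad a'=\Big\|\sum_{j\in S}h_jV_j\Big\|_2,\qquad\Delta=\sum_{j\in S}|h_j|\,\|B_j\|_2 .
$$
Then $a'\leq a\leq2Q\sqrt s=O(\Lambda)$ and $\Delta\leq\sqrt{2sm}=o(\Lambda)$. By \eqref{eq:kappa} and \eqref{eq:alpha}, $a^2-a'^2\leq(1+\gamma)^2\kappa Q^2$. Hence
$$
\Big(\sum_{j\in S}w_j|h_j|\Big)^2-\|\Gamma h_S\|_2^2\leq(a+\Delta)^2-(a'^2-2a'\Delta)\leq\Big(\frac{(1+\gamma)^2}{(1+\eps)^2}+o(1)\Big)\Lambda^2 .
$$
For small $\gamma$ and large $d$ the right-hand side is less than $(1-\gamma)\Lambda^2$. Now \eqref{eq:NSP} follows from Theorem \ref{thm:triangle}, applied with $\gamma$ in place of $\eps$.
\endproof

\noindent{\bf Proof of $(3)$.} By \eqref{eq:V1} and \eqref{eq:alpha}, $K\|P_SV_k\|_1\leq\gamma Q\sqrt{\log d}$. Also, $Q\sqrt{s\log d}\leq m_*\leq m/\eps$. Lemma \ref{lemma:kernel} shows that for every $h\in\ker\Gamma$ and $|S|\leq s$,
$$
\|h_S\|_1\leq\sqrt s\|h_S\|_2\leq\frac{2\sqrt s}m\big(2D+\gamma Q\sqrt{\log d}\big)\|h_{S^c}\|_1\leq\Big(o(1)+\frac{2\gamma}\eps\Big)\|h_{S^c}\|_1 .
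$$
For $\gamma<\eps/4$ this gives the null space property of order $s$ for $\Gamma$.
\endproof

\appendix
\section{Proof of \eqref{eq:kappa-value}}\label{app:kappa}
Let $\Phi$ denote the expression inside the supremum in \eqref{eq:kappa}. Since $\|u_j\|_2\leq\|u_j\|_\alpha\leq1$, we have $\Phi\leq\|\theta\|_1^2\leq s$.

Suppose that $r=1$ and $u_j=\pm1$. Let $\theta^+$ and $\theta^-$ be the positive and negative parts of the vector $(\theta_ju_j)$, and let $k$ be the size of the support of $\theta^+$. Then
$$
\Phi=4\|\theta^+\|_1\|\theta^-\|_1\leq4\sqrt{k(s-k)}\,\|\theta^+\|_2\|\theta^-\|_2\leq2\sqrt{k(s-k)}.
$$
Equality holds when the two parts are constant on complementary sets and have the same Euclidean norm. So the maximum over these configurations is $2\sqrt{\lfloor s/2\rfloor\lceil s/2\rceil}$, which is $s$ for even $s$ and $\sqrt{s^2-1}$ for odd $s$.

It remains to show that no other configuration is better when $\alpha\leq1$. In that case $\|u_j\|_1\leq1$. The diagonal terms of $\Phi$ cancel, leaving
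$$
\Phi=\sum_{j\neq k}\big(|\theta_j\theta_k|\,\|u_j\|_2\|u_k\|_2-\theta_j\theta_k\inr{u_j,u_k}\big),
$$
which is convex in each $u_j$ separately. We may therefore assume that every $u_j$ is a signed coordinate vector. Let $\sigma$ be uniform on $\{-1,1\}^r$ and put $u_j'=\inr{u_j,\sigma}\in\{-1,1\}$. Since $\E u_j'u_k'=\inr{u_j,u_k}$, the value of $\Phi$ is an average of values of the kind treated above.
\endproof

Some restriction on $\alpha$ is needed for odd $s\geq3$. The vertices of a regular $s$-gon of radius $2^{1/2-1/\alpha}$ show that $\kappa_\alpha(s)\geq2^{1-2/\alpha}s$, and this exceeds $\sqrt{s^2-1}$ when $\alpha$ is close to $2$.

\section{Proof of Remark \ref{rem:large-s}}\label{app:large-s}
This is the argument of \cite[Appendix A]{Men}, with a different bound on the column norms. Let $s\geq c\log^{2/\alpha-1}d$ and $Cs\log(ed/s)\leq m\leq d$. The constants below depend on $c$ and on $x$. Since $s\log(ed/s)$ increases with $s$, we have $m\geq Q^2$ when $C$ is large, and in particular $\log d=o(m)$. By Lemma \ref{lemma:columns} and \eqref{eq:alpha}, with high probability
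$$
\max_kw_k\leq\sqrt{2m}+2Q\leq4\sqrt m.
$$

Since $x$ has a fourth moment, the rows of $\Gamma$ satisfy a small-ball condition by the Paley--Zygmund inequality. By \cite[Corollary 2.5]{LM}, if $m\geq C_1n\log(ed/n)$, then with high probability $\|\Gamma t\|_2\geq c_1\sqrt m\|t\|_2$ for all $n$-sparse $t$. Hence $\|\tilde\Gamma t\|_2\geq(c_1/4)\|t\|_2$ for such $t$. By \cite[Theorem B]{LM}, a matrix with unit columns and this lower bound has the exact reconstruction property of order $\lfloor c_1^2(n-1)/64\rfloor-1$. It remains to take $n$ to be a large enough multiple of $s$, and then $C$ large enough.
\endproof

\end{document}
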